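# How Far Can a Learned Basis Go? Optimal BV Approximation Exponents for ABLE with Hard Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Basis Learning (ABLE) multiplies Fourier modes of degree at most $K$ by $M$ learned windows. Its advantage over a fixed basis has been supported by upper bounds for targets of bounded variation (BV), obtained with indicator windows. We determine how far the exponents in those bounds can be improved. We study the worst-case error of one spectral layer on real-valued targets with total variation at most one on $\mathbb T^d$. The windows may form any measurable partition adapted to the target.

For $d\ge2$, the $L^1$ error has exact order $1/(KM)$, whereas the previous bound was $M^{-1/d}$. For $d=1$, the $L^2$ bound $(KM)^{-1/2}$ improves to $K^{-1/2}/(M\log 2M)$. Each factor is essentially optimal when the other parameter is fixed: the error is $K^{-1/2+o(1)}$ for fixed $M$, and $M^{-1}(\log M)^{-1+o(1)}$ for fixed $K$. More generally, in every $L^q$ below the Sobolev exponent, no fixed number of windows improves the exponent of Fourier approximation. At the Sobolev exponent $d/(d-1)$, $d\ge2$, the error has exact order $M^{-1/d}$ regardless of $K$.

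## 1. Introduction

Shocks and material interfaces make bounded variation a natural regularity class for PDE solutions. They also limit the Fourier Neural Operator (FNO) of Li et al. (2020), whose spectral layer outputs a trigonometric polynomial. A single jump already forces an $L^2$ error of order $K^{-1/2}$.

Zhao and Aviles-Rivero (2026) address this with ABLE, which uses the functions $\sqrt{p(x,m)}\,e^{2\pi ik\cdot x}$, $1\le m\le M$. At zero temperature the windows $p(\cdot,m)$ become indicators of a learned partition. In this regime, their BV approximation theorem (Theorem 17) gives three bounds: $M^{-1/d}$ in $L^1$, $M^{-1/d}$ in $L^2$ for $d\le2$, and $(KM)^{-1/2}$ in $L^2$ for $d=1$. They suggest that faster rates may be possible in higher dimensions. They give no lower bound for ABLE.

Lower bounds are delicate because a window can be an arbitrary set. It can follow the level sets of the target, or separate the two sides of every shock. Counting parameters therefore does not settle the problem. This raises the question: *when the partition is free, what do the windows and the modes each contribute?*

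We make four contributions, all for the worst-case error with hard windows and real-valued targets.

- We prove that the two resources multiply. For $d\ge2$, the $L^1$ error has exact order $1/(KM)$, uniformly in both parameters.
- We show that no fixed $M$ improves the Fourier exponent in $K$, in any subcritical $L^q$. In particular, the order $K^{-1/2}$ in $L^2(\mathbb T)$ persists up to $K^{o(1)}$, although two windows reproduce a step exactly.
- We find an additional gain of $\log M$ in dimension one. For fixed $K$, we show that no higher power of the logarithm is possible.
- We prove that the known rate $M^{-1/2}$ in $L^2(\mathbb T^2)$ cannot be improved, however many modes are retained. The same holds for $M^{-1/d}$ in $L^{d/(d-1)}(\mathbb T^d)$, $d\ge2$.

## 2. Related Work

**Nonlinear approximation and mixtures of experts.** Rates of order $M^{-1/d}$ for $M$-term approximation of BV functions are due to Cohen et al. (1999) and Wojtaszczyk (2003). Maiorov and Ratsaby (1999) prove lower bounds for a single approximant from a class of bounded pseudo-dimension. Mendes and Jiang (2011) give upper bounds for mixtures of polynomial experts, and Dar (2025) studies constant experts on connected regions. With constant experts and arbitrary regions, the problem is scalar quantization, where the rate $1/M$ is classical (Bennett, 1948; Graf and Luschgy, 2000).

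**Occupancy of thin tubes.** Shmerkin and Suomala (2015), building on ideas of Peres and Rams (2016), construct random measures with little mass near every line, or every plane algebraic curve of fixed degree. We adapt their scale-by-scale concentration argument in Appendix A.3. Our logarithmic gain starts from an energy estimate in the style of Córdoba (1977). Demeter and Zhang (2024, Propositions 4.3 and 5.1) use such an estimate to find one heavily occupied tube. Our opposing example is a randomized version of the sawtooth sums behind small Kakeya sets (Keich, 1999).

**Positioning of this work.** The closest result is the ABLE approximation theorem described above. Improving it requires a graph to be covered efficiently by many global polynomials. Limiting it requires examples that are graphs of BV functions, with control of the dependence on the polynomial degree. The cited tube estimates do not provide these statements.

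## 3. Methodology

**Problem Statement and Preliminaries.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Let $\mathcal V_K$ be the real trigonometric polynomials with frequencies $|k|_\infty\le K$. Throughout, $K,M\ge1$. The ABLE spectral layer is

$$
\mathcal G(f)(x)=\sum_{m,m'=1}^M\sqrt{p(x,m)}\sum_{|k|_\infty\le K}e^{2\pi ik\cdot x}R(k;m,m')\,\mathcal F\big(\sqrt{p(\cdot,m')}f\big)(k),
$$

where $p\ge0$ and $\sum_mp(x,m)=1$. The layer is *non-crossing* if $R$ is diagonal in $(m,m')$. The windows are *hard* if $p(\cdot,m)=\mathbf 1_{E_m}$ for a measurable partition $(E_m)$. Define

$$
\sigma_{K,M}(u)_q=\inf_{t_1,\dots,t_M\in\mathcal V_K}\Big\|\min_m|u-t_m|\Big\|_{L^q},
\qquad
\mathcal E_q(K,M)=\sup_{\mathrm{TV}(u)\le1}\sigma_{K,M}(u)_q .
$$

The supremum is over real-valued $u$. As in the original theorem, the layer may be chosen for the target.

**Proposition 1 (Reduction to hard windows).**

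1. With input $f\equiv1$, two unrestricted windows and the zero mode reproduce every bounded real $u$ exactly.
2. Let $M\ge2$, $0\ne f\in L^2$ and $1\le q<\infty$, and let $u\in L^q$ be real. The infimum of $\|u-\mathcal G(f)\|_q$ over hard-window layers is $\sigma_{K,M}(u)_q$, with or without crossing.

(Proof in Appendix A.1.)

Thus the approximation question needs a restriction on the windows. Hard windows are the restriction used in the proofs of the original bounds.

Write $d^*=d/(d-1)$, with $d^*=\infty$ when $d=1$. For $1\le q<d^*$, put

$$\alpha=1-d(1-1/q).$$

The classical Fourier rate on the BV ball in $L^q$ is $K^{-\alpha}$.

### 3.1 Windows and Modes Multiply

**Theorem 1 (Joint upper bound).** For $1\le q<d^*$,

$$
\mathcal E_q(K,M)\le C_{d,q}\begin{cases}K^{-\alpha}M^{-1},&d\ge2,\\[2pt]K^{-1/q}\,(M\log 2M)^{-1},&d=1.\end{cases}
$$

(Proof in Appendix A.2.)

For $d\ge2$, we quantize the Fourier residual relative to a polynomial envelope of its local size. For $d=1$, we cover its graph by slanted lines. A line can meet the graph at many scales, which produces the logarithm.

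**Theorem 2 (Joint lower bound).**

$$
\mathcal E_1(K,M)\ge \frac{c_d}{KM}\quad(d\ge2),\qquad
\mathcal E_1(K,M)\ge \frac{c}{KM\log^4 2M}\quad(d=1).
$$

The same bounds hold with $K$ replaced by $n^{1/d}$ if $\mathcal V_K$ is replaced by any $n$-dimensional space of real measurable functions containing the constants.

(Proof in Appendix A.3.)

Together, these theorems give $\mathcal E_1(K,M)\asymp1/(KM)$ for $d\ge2$. No other fixed underlying basis of the same size has a better order. Since $\mathcal E_q\ge\mathcal E_1$, the power of $M$ in Theorem 1 is optimal for every admissible $q$.

### 3.2 A Fixed Number of Windows Keeps the Fourier Exponent

**Theorem 3 (Barrier in $K$).** Fix $d\ge1$, $1\le q<d^*$, $M\ge1$ and $\varepsilon>0$. There is $c>0$ such that

$$\mathcal E_q(K,M)\ge cK^{-\alpha-\varepsilon}\qquad\text{for all }K.$$

(Proof in Appendix A.4.)

The example is a sparse, multiscale cluster of narrow ramps. However the ramps are distributed among the windows, one ramp is surrounded at most scales by others assigned to the same polynomial. That polynomial must stay bounded on them, and this prevents it from following the ramp.

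### 3.3 The Logarithm in One Dimension

**Theorem 4 (Optimal logarithmic exponent).** Let $d=1$, and fix $K\ge1$ and $\varepsilon>0$. There is $c>0$ such that

$$\mathcal E_1(K,M)\ge \frac{c}{M(\log 2M)^{1+\varepsilon}}\qquad\text{for all }M.$$

(Proof in Appendix A.5.)

The example is a sum of sawteeth whose slope increases slightly at every scale. A polynomial can then be nearly tangent to the graph at only a few scales.

### 3.4 When Modes Stop Helping

**Theorem 5 (Critical exponent).** For $d\ge2$ and all $K,M$,

$$c_dM^{-1/d}\le\mathcal E_{d^*}(K,M)\le C_dM^{-1/d}.$$

(Proof in Appendix A.6.)

The upper rate is known. The new statement is the lower bound, whose constant does not depend on $K$.

## 4. Main Results and Discussion

The table compares our results with the ABLE bounds of Zhao and Aviles-Rivero (2026). Constants are omitted and $\Lambda=\log2M$.

| Setting | Previous upper bound | Upper bound here | Lower bound here |
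|---|---|---|---|
| $d\ge2$, $L^1$ | $M^{-1/d}$ | $(KM)^{-1}$ | $(KM)^{-1}$ |
| $d=1$, $L^1$ | $M^{-1}$ | $(KM\Lambda)^{-1}$ | $(KM\Lambda^4)^{-1}$; also $M^{-1}\Lambda^{-1-\varepsilon}$ for fixed $K$ |
| $d=1$, $L^2$ | $M^{-1}$, $(KM)^{-1/2}$ | $K^{-1/2}(M\Lambda)^{-1}$ | $K^{-1/2-\varepsilon}$ for fixed $M$; $M^{-1}\Lambda^{-1-\varepsilon}$ for fixed $K$ |
| $d=2$, $L^2$ | $M^{-1/2}$ | $M^{-1/2}$ | $M^{-1/2}$, uniformly in $K$ |

**Dependence on the norm.** In two dimensions, the power of $M$ is $-1$ for every $q<2$ and jumps to $-1/2$ at $q=2$. The choice of loss therefore changes the worst-case value of an additional window.

**Dependence on the router.** The lower bounds allow every measurable partition. They cover hard routers of any size, including routers that depend on the input or know the target. They also cover crossing multipliers.

## 5. Conclusion

For hard-window ABLE on real-valued BV targets, we have identified the optimal exponent in each of $K$ and $M$ when the other is fixed, for all finite $q$ from $1$ up to the Sobolev exponent. In $L^1$ for $d\ge2$, and at the Sobolev exponent, the joint order is exact. Two of the three original bounds improve substantially, while the planar $L^2$ bound is optimal. Any polynomial gain over the Fourier rate in a subcritical norm requires an unbounded number of windows.

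# Appendices

## A. Theorems and Proofs

### Notation

We write $|A|$ for Lebesgue measure. Constants $c,C>0$ may change between lines and depend on the parameters fixed in the relevant theorem. Other notation is local to each subsection.

We use the following standard facts. See DeVore and Lorentz (1993) for the polynomial inequalities and Ambrosio et al. (2000) for the BV inequalities.

**(F1)** If $\mathrm{TV}(u)\le1$, convolution with a Jackson kernel gives $t_0\in\mathcal V_K$ with $\|u-t_0\|_1\le C/K$ and $\mathrm{TV}(t_0)\le1$.

**(F2)** Let $d\ge2$. On a cube $Q$ of side $h$,

$$\|w\|_{L^{d^*}(Q)}\le C\big(|Dw|(Q^\circ)+h^{-1}\|w\|_{L^1(Q)}\big).$$

If $0$ is a median of $u$ on $\mathbb T^d$, the coarea formula and isoperimetry give

$$\int_0^\infty|\{\pm u>s\}|^{1/d^*}ds\le C\,\mathrm{TV}(u).$$

**(F3)** Let $V$ be an $n$-dimensional space of measurable functions, and fix a measurable $h$. The sets $\{t\ge h\}$, $t\in V$, have VC dimension at most $n$ (Wenocur and Dudley, 1981). For $0<\gamma<1$, they can therefore be divided into $(C/\gamma)^n$ classes, within which symmetric differences have measure at most $\gamma$ (Haussler, 1995).

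**(F4)** A sum of independent variables in $[0,b]$, with mean at most $\mu$, exceeds $\mu+\gamma$ with probability at most $\exp(-\gamma^2/(3b\mu))$, for $0<\gamma\le\mu$.

**(F5)** A family of $N$ affine functions on $\mathbb R^D$ has at most $C_DN^D$ sign patterns.

**(F6)** For $d=1$, $t\in\mathcal V_K$ and an interval $I$ with $|I|\le1$,

$$\sup_I|t'|\le C_K|I|^{-1}\sup_I|t|.$$

This follows from Markov's inequality by substituting $y=\tan\pi(x-x_0)$ on each half of $I$, with $x_0$ the centre of that half.

### Roadmap

Section A.1 reduces the layer to a list of polynomials, and A.2 constructs good lists. Sections A.3 to A.6 give four independent obstructions.

### A.1 Proof of Proposition 1

For part 1, take $A>\|u\|_\infty$ and put

$$\vartheta=\arccos\big(u/(\sqrt2A)\big)-\pi/4\in(0,\pi/2).$$

Then $u=A\cos\vartheta-A\sin\vartheta$. Use the windows $\cos^2\vartheta$ and $\sin^2\vartheta$, with zero-mode multipliers $A/\int\cos\vartheta$ and $-A/\int\sin\vartheta$.

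For part 2, the real part of any hard-window output has the form $\sum_m\mathbf 1_{E_m}t_m$ with $t_m\in\mathcal V_K$. This proves one inequality.

Conversely, given $t_1,\dots,t_M$, assign each point to a nearest $t_m$. Diagonal multipliers realize this output if all coefficients $\mathcal F(f\mathbf 1_{E_m})(k)$, $|k|_\infty\le K$, are nonzero. We arrange this by an arbitrarily small change of the partition.

For any nonzero $g\in L^1$, intersect $\{g\ne0\}$ with a small ball about a Lebesgue point where $g\ne0$. The resulting set $B$ has $\mathcal F(g\mathbf 1_B)(k)\ne0$ for all $|k|_\infty\le K$, and these coefficients tend to zero with the radius.

Treat each $m$ in turn. If $f\mathbf 1_{E_m}\ne0$, move such a set from $E_m$ to another window. Otherwise, move one into $E_m$ from a window on which $f$ is nonzero. A sufficiently small move makes all coefficients of window $m$ nonzero and preserves every previously nonzero coefficient. The change in the $L^q$ error is arbitrarily small. ∎

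### A.2 Upper bounds

Let $\mathrm{TV}(u)\le1$ and take $t_0$ from (F1). Put $w=u-t_0$ and $n=\lceil K/2\rceil$. Then $\mathrm{TV}(w)\le2$ and $n\|w\|_1\le C$. It suffices to approximate $w$.

We use the normalized Fejér kernel

$$F(x)=\Big(\frac{\sin\pi nx}{n\sin\pi x}\Big)^2.$$

It has degree $n-1$ and integral $1/n$. It satisfies $0\le F\le1$, and $F\ge4/\pi^2$ on $|x|\le1/(2n)$.

**Proof of Theorem 1 for $d\ge2$.** Divide the torus into cubes $Q$ of side $1/n$, with centres $x_Q$. Put

$$s_Q=|Q|^{-1/d^*}\|w\|_{L^{d^*}(Q)},\qquad H(x)=\sum_Qs_Q\prod_{i=1}^dF(x_i-x_{Q,i})\in\mathcal V_K.$$

By (F2), $\sum_Qs_Q\le Cn^{d-1}$. Hence

$$H\ge cs_Q\ \text{ on }Q,\qquad\|H\|_q\le Cn^{d-1-d/q}=Cn^{-\alpha}.$$

We now apply classical companding. Let $\gamma=d^*/q>1$, $r=\lceil M/2\rceil$, and

$$\Psi(y)=\operatorname{sgn}(y)\big(1-(1+|y|)^{1-\gamma}\big).$$

There are at most $M$ levels $a_i=\Psi^{-1}(i/r)$, $|i|<r$. Rounding $\Psi(y)$ towards zero gives $\min_i|y-a_i|\le CM^{-1}(1+|y|)^\gamma$. Therefore, on cubes with $s_Q>0$,

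$$\min_i|w-a_iH|^q\le CM^{-q}\big(H^q+|w|^{d^*}H^{q-d^*}\big).$$

On the other cubes, $w=0$ and the level $a_0=0$ is exact. Finally,

$$\int_Q|w|^{d^*}H^{q-d^*}\le Cs_Q^q|Q|\le C\int_QH^q.$$

Summing over $Q$ bounds the error by $C\|H\|_q/M$. ∎

For $d=1$ we use right-continuous representatives and the following lemma.

**Lemma 1 (Covering a graph by lines).** Let $v$ have variation at most one on $[0,1)$, and let $1\le q<\infty$. For $m\ge m_0(q)$, there are $m$ affine functions $\ell_i$ with

$$\Big\|\min_i|v-\ell_i|\Big\|_q\le\frac{C_q}{m\log m}.$$

Each has slope at most $m^{1/4}$ in absolute value and takes a value in $[\inf v,\sup v]$ somewhere on $[0,1)$.

*Proof.* Put $\rho(x,y)=|x-y|+|v(x)-v(y)|$. This is bounded by the increment of the function $x+\operatorname{Var}(v;[0,x])$, whose range lies in $[0,2]$. For $r\le1$, we can thus divide $[0,1)$ into at most $3/r$ sets of $\rho$-diameter at most $r$.

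For any measurable $A$, Cauchy–Schwarz gives $|\{(x,y)\in A^2:\rho\le r\}|\ge r|A|^2/3$. Integrating against $\epsilon r^{-2}dr$ over $[\epsilon,1]$ yields

$$\iint_{A\times A}\min(1,\epsilon/\rho)\ge\tfrac13|A|^2\epsilon\log(1/\epsilon).\tag{1}$$

Let $G_j$ be the set where the uncentred maximal function of $|Dv|$ is at most $2^j$. Then $|G_j^c|\le C2^{-j}$, and $v$ is $2^j$-Lipschitz on $G_j$.

Given $A\subset G_j$ of positive measure, choose $x$ uniformly in $A$. Choose a slope $\theta\in[-2^j,2^j]$ with density proportional to $(1+|\theta|)^{-1}$. The normalizing constant is at most $Cj$. Draw the line of slope $\theta$ through $(x,v(x))$.

If the chord to $y\in A$ has slope $\theta_0$, the line is within $\epsilon$ of $v(y)$ whenever

$$|\theta-\theta_0|\le(1+|\theta_0|)\,\epsilon/\rho(x,y).$$

Consider the interval of length $(1+|\theta_0|)\min(1,\epsilon/\rho)$ that starts at $\theta_0$ and points towards zero. It lies in $[-2^j,2^j]$, and $1+|\theta|\le2(1+|\theta_0|)$ on it. The line therefore covers $y$ with probability at least $(c/j)\min(1,\epsilon/\rho)$. By (1), some line covers a fraction $(c/j)\epsilon\log(1/\epsilon)$ of $A$.

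For $1\le j\le j_*=\lfloor\frac14\log_2m\rfloor$, apply this repeatedly to the uncovered part of $G_j$. Use $\lfloor m/(4j^2)\rfloor$ lines and the tolerance

$$\epsilon_j=\frac{C_0j^4}{m\log m}.$$

For large $m$, the uncovered part has measure at most $e^{-cC_0j}$. Choose $C_0$ so that this is at most $2^{-j}$.

We have used at most $m/2$ lines. Add $\lfloor m/2\rfloor$ equally spaced constants, so that the error $e$ is at most $C/m$ everywhere. Since $|\{e>\epsilon_j\}|\le C2^{-j}$,

$$\int e^q\le\epsilon_1^q+C\sum_{j<j_*}2^{-j}\epsilon_{j+1}^q+C2^{-j_*}m^{-q}\le C(m\log m)^{-q}.\qquad∎$$

**Proof of Theorem 1 for $d=1$.** Let $Q_k=[k/n,(k+1)/n)$ and

$$s_k=\sup_{Q_k}|w|+\operatorname{Var}(w;Q_k).$$

Then $\sum_ks_k\le n\|w\|_1+2\,\mathrm{TV}(w)\le C$. In particular $\|w\|_q\le Cn^{-1/q}$, which handles bounded $M$.

For large $M$, put $L=\lceil M^{3/4}\rceil$ and $h=1/(nL)$. Divide each $Q_k$ into intervals $I_{kj}=[x_{kj},x_{kj}+h)$, $0\le j<L$. Set

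$$V_{kj}=\operatorname{Var}(w;I_{kj}),\qquad V_j=\sum_kV_{kj},\qquad m_j=\lfloor M(V_j+1/L)/3\rfloor.$$

Then $\sum_jm_j\le M$ and $m_j\ge c\max(MV_j,M^{1/4})$.

Apply the rescaled Lemma 1 on $I_{kj}$ with $m_j$ lines. The $q$-th powers of the errors sum to at most

$$C\sum_{j,k}h\Big(\frac{V_{kj}}{m_j\log m_j}\Big)^q\le\frac{CLh}{(M\log M)^q}=\frac{C}{n(M\log M)^q}.\tag{2}$$

It remains to turn the lines into polynomials. Fix $j$ and $i\le m_j$. Write the $i$-th line on $I_{kj}$ as $a_k+b_k(x-x_{kj})$. Lemma 1 gives $|a_k|+h|b_k|\le CM^{1/4}s_k$. With $\psi(x)=\sin(2\pi nx)/(2\pi n)$, define

$$t_{ij}(x)=\sum_kF(x-x_{kj})\big(a_k+b_k\psi(x-x_{kj})\big).$$

Its degree is at most $2n-1\le K$. The function $\psi$ has period $1/n$, and for $0\le y\le h$,

$$|\psi(y)|\le h,\quad|\psi(y)-y|\le ChL^{-2},\quad|F(y)-1|\le CL^{-2},\quad F(y+l/n)\le CL^{-2}l^{-2}.$$

The last bound holds for integers $0<|l|\le n/2$. Consequently, on $I_{kj}$, the polynomial differs from its line by at most

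$$CM^{1/4}L^{-2}\sum_l\frac{s_l}{(1+|k-l|)^2},$$

where $|k-l|$ is cyclic distance. This bound does not depend on $i$ or $j$. Its $L^q$ norm is at most $CM^{-5/4}n^{-1/q}$. Combining it with (2) proves the theorem. ∎

### A.3 Proof of Theorem 2

Let $V$ be an $n$-dimensional space containing the constants. Put $B=3$ if $d\ge2$ and $B=2$ if $d=1$. Let $J$ be the least integer with $B^J\ge8M$.

We construct

$$U_j=\sum_{i=1}^jB^{-i}\xi_i,\qquad0\le j\le J,$$

where $\xi_i\in\{0,\dots,B-1\}$ is constant on the cubes of a grid of side $(N2^i)^{-1}$. Define

$$S_j(t)=\{U_j\le t<U_j+B^{-j}\},\qquad z_j=B^j\sup_{t\in V}|S_j(t)|.$$

Thus $z_0\le1$. Put $\delta_j=1/(2j^2)$ for $d\ge2$ and $\delta_j=1/J$ for $d=1$. We will achieve $z_j\le z_{j-1}+\delta_j$, so that every $z_j$ is at most $2$.

Suppose $U_{j-1}$ has been chosen. For $x\in S_{j-1}(t)$, let

$$\tau_t(x)=\lfloor B^j(t(x)-U_{j-1}(x))\rfloor.$$

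Elsewhere, give $\tau_t$ a separate symbol. Then $S_j(t)=\{\tau_t=\xi_j\}$.

The function $\tau_t$ is determined by at most four families of sets of the type in (F3). Put $\gamma=\delta_jB^{-j}/2$. There are at most $(C/\gamma)^{4n}$ representatives such that every $\tau_t$ agrees with one of them outside a set of measure $\gamma$.

Choose the values of $\xi_j$ independently and uniformly. For fixed $t$, the quantity $|S_j(t)|$ is a sum of independent variables bounded by $(N2^j)^{-d}$. Its mean is $|S_{j-1}(t)|/B\le z_{j-1}B^{-j}$, and $1\le z_{j-1}\le2$. The lower bound on $z_{j-1}$ holds because $B^{j-1}$ constants suffice to cover the values of $U_{j-1}$.

By (F4), the probability that some representative has $|S_j(t)|>z_{j-1}B^{-j}+\gamma$ is at most

$$(C/\gamma)^{4n}\exp\big(-c\,\delta_j^2N^d(2^d/B)^j\big).$$

This is less than one for all $j\le J$ if we take

$$N=\lceil Cn^{1/d}\rceil\quad(d\ge2),\qquad N=\lceil CnJ^3\rceil\quad(d=1).$$

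For $d\ge2$ we used $2^d/B\ge4/3$. Passing from representatives to all $t$ costs another $\gamma$, which completes the induction.

For every $t\in V$,

$$\{|U_J-t|<B^{-J}\}\subset S_J(t)\cup S_J(t+B^{-J}).$$

This set has measure at most $4B^{-J}\le1/(2M)$. Any $M$ elements of $V$ therefore leave an error of at least $B^{-J}\ge c/M$ on half of the torus.

Finally, $\mathrm{TV}(U_J)\le CN\sum_{j\le J}(2/B)^j$. This is at most $CN$ for $d\ge2$ and $CNJ$ for $d=1$. Normalize $U_J$, and take $n=(2K+1)^d$ for $V=\mathcal V_K$. ∎

### A.4 Proof of Theorem 3

Fix $0<\eta<1/10$. Constants may depend on $M$ and $\eta$.

Let $\nu$ be the measure on $[0,1)$ whose ternary digits are independent, with probabilities $(\eta,1-2\eta,\eta)$. Put $r=3^{-N}$. Let $\mathcal S$ consist of the triadic cells of length $r$ with at most $4\eta N$ digits different from $1$.

By Markov's inequality, their union has $\nu$-measure at least $1/2$. Each has measure at least $r^\kappa$, where

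$$\kappa=\log_3\big(\eta^{-4\eta}(1-2\eta)^{-1}\big)\longrightarrow0\qquad(\eta\to0).$$

Hence $\#\mathcal S\le r^{-\kappa}$. Let $v$ increase linearly from $0$ to $1$ across each cell of $\mathcal S$, and vanish elsewhere.

**Lemma 2 (An unresolved ramp).** Suppose $N$ is sufficiently large and $K\le r^{-(1-7\eta)}$. For any univariate $t_1,\dots,t_M\in\mathcal V_K$, we have $\min_m|v-t_m|>1/(8M)$ on at least half of some cell of $\mathcal S$.

*Proof.* Suppose not. By pigeonholing, there are one polynomial $t$ and a union $A$ of cells of $\mathcal S$ with the following properties. First, $\nu(A)\ge1/(2M)$. Second, in each cell of $A$, the inequality $|v-t|\le1/(8M)$ holds on a subset of relative Lebesgue measure at least $1/(2M)$.

The function $g(z)=\log^+(|t(z)|/2)$ is continuous and subharmonic on $\mathbb C$. It vanishes on these subsets. We bound it by a Wiener-type iteration across scales, a standard method in potential theory (compare Carleson and Totik, 2004).

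*Step 1: a decrease at one scale.* Call a triadic cell $Q$ of length at least $r$ *heavy* if $\nu(A\cap Q)\ge\nu(Q)/(8M)$. Write $D(y,R)$ for the closed complex disc. We claim that there is $c_0>0$ such that

$$\max_{D(y,|Q|)}g\le(1-c_0)\max_{D(y,3|Q|)}g\qquad(Q\text{ heavy},\ y\in\overline Q).\tag{3}$$

Normalize $\nu|_{A\cap Q}$, and spread the mass of each cell of length $r$ uniformly over its specified subset. This gives a probability measure $\mu$ supported in $\overline Q\cap\{g=0\}$.

Define $\beta\in(0,1)$ by $3^{-\beta}=1-2\eta$. Every interval of length $\rho|Q|$ has $\mu$-mass at most $C\rho^\beta$. For $\rho|Q|\ge r$, this follows from heaviness and the digit probabilities. For shorter intervals, use also the relative measure bound $1/(2M)$ and $\beta<1$.

Let $P$ be the Green potential of $\mu$ in $D(y,3|Q|)$. The Green function is at most $\log(6|Q|/|z-\zeta|)$, so the mass bound gives $P\le C_1$. It is at least $\log(4/3)$ when both points lie in $D(y,|Q|)$, so $P\ge\log(4/3)$ there.

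Let $\Gamma$ be the maximum on the right of (3). The function $g+\Gamma P/C_1$ is subharmonic off the support of $\mu$. Its upper limits on that support and on the outer circle are at most $\Gamma$. The maximum principle proves (3).

Now let $S=\max_{\mathbb R}g$. Bernstein's growth inequality gives $g(z)\le S+2\pi K|\operatorname{Im}z|$. Since $[0,1)$ is heavy, (3) implies $S\le(1-c_0)(S+6\pi K)$. Thus

$$g\le CK\quad\text{on }|\operatorname{Im}z|\le1.\tag{4}$$

*Step 2: choosing a ramp.* Choose an integer $k\ge2$ with $3^{\eta k}\ge5$. Then choose $s\ge2$ with $(1-c_0)^{s-1}\le3^{-k}$.

Let $Q_i(x)$ be the cell of length $3^{-i}$ containing $x$, and put

$$Y_i(x)=\nu(A\cap Q_i(x))/\nu(Q_i(x)).$$

This is a martingale in $[0,1]$ under $\nu$, so $\sum_{i\le N-s}\mathbb E(Y_{i+s}-Y_i)^2\le s$.

Call level $i\le N-s$ *unsteady at $x$* if the relative $\nu$-measure of $A$ in some level-$(i+s)$ descendant of $Q_i(x)$ differs from $Y_i(x)$ by more than $1/(8M)$. Each such descendant has conditional probability at least $\eta^s$. The expected number of unsteady levels is therefore at most $64M^2s\eta^{-s}$.

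Stopping at the first level where $Y_i<1/(4M)$ shows that

$$\nu\{x\in A:\min_iY_i(x)<1/(4M)\}\le1/(4M).$$

Hence there is $x\in A$ with all $Y_i(x)\ge1/(4M)$ and at most $C$ unsteady levels.

Call $i\le N-s$ *good* if it is not unsteady and the $(i+1)$-st digit of $x$ is $1$. At most $4\eta N+C$ levels fail to be good. At a good level, every descendant of $Q_i(x)$ down to level $i+s$ is heavy, because the intermediate densities are averages of those at level $i+s$. Also,

$$[x-3^{-i-1},x+3^{-i-1}]\subset\overline{Q_i(x)}.$$

*Step 3: iteration.* Put $\Gamma_i=\max_{D(x,3^{-i})}g$. Let $i$ be good, and let $y$ lie in the displayed interval. Apply (3) to cells of levels $i+2,\dots,i+s$ whose closures contain $y$. This gives

$$g(y)\le(1-c_0)^{s-1}\Gamma_i\le3^{-k}\Gamma_i.$$

In a half-disc of radius $R$ centred at $x$, the semicircle has harmonic measure at most $(4/\pi)|z-x|/R$ at $z$. Applying this in both halves of $D(x,3^{-i-1})$ yields

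$$\Gamma_{i+k}\le5\cdot3^{-k}\Gamma_i\le3^{-(1-\eta)k}\Gamma_i.$$

Starting at level zero, advance by $k$ at good levels and by one at the others. Stop before passing $N'=\lfloor(1-\eta)N\rfloor$. The good steps account for at least $(1-5\eta)N-C$ levels. By (4),

$$\Gamma_{N'}\le CKr^{(1-\eta)(1-5\eta)}\le Cr^\eta\le1.$$

Thus $|t|\le2e$ on $D(x,r^{1-\eta})$. By Cauchy's estimate, the oscillation of $t$ on $Q_N(x)$ is at most $Cr^\eta$.

However, $t$ is within $1/(8M)$ of the ramp on a subset of measure at least $r/(2M)$. Its oscillation is therefore at least $1/(4M)$. This is a contradiction for large $N$. ∎

To finish the theorem, put $u(x)=v(x_1)\prod_{i=2}^d\mathbf 1_{[0,r)}(x_i)$. Since $\mathrm{TV}(v)\le2r^{-\kappa}$ and $\|v\|_1\le r^{1-\kappa}$,

$$\mathrm{TV}(u)\le Cr^{d-1-\kappa}.$$

Apply Lemma 2 on each line in the $x_1$ direction with $x_2,\dots,x_d\in[0,r)$. This gives $\sigma_{K,M}(u)_q\ge cr^{d/q}$.

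Choose the least admissible $N$ and normalize $u$. We obtain

$$\mathcal E_q(K,M)\ge cr^{\alpha+\kappa}\ge cK^{-(\alpha+\kappa)/(1-7\eta)}.$$

Taking $\eta$ sufficiently small proves Theorem 3. ∎

### A.5 Proof of Theorem 4

Fix $0<\eta\le1/4$. Constants may depend on $K$ and $\eta$. Let $J$ be large.

**Construction.** We build a random binary tree of cells with levels $0,\dots,J$ and root $[0,1)$. Cells of level $J$ are called leaves.

Cut each non-leaf cell $Q=[a,b)$ at $\omega_Q=a+\zeta_Q|Q|$. The $\zeta_Q$ are independent and uniform on $J^2+1$ equally spaced points of $[\eta,1-\eta]$. Define

$$\phi_Q(x)=(x-a)\mathbf 1_{[a,\omega_Q)}+(x-b)\mathbf 1_{[\omega_Q,b)},\qquad U_i=\sum_{\operatorname{level}(Q)<i}\phi_Q.$$

The function $U_i$ has slope $i$ on every level-$i$ cell. Its only jumps are downward jumps of size $|Q|$ at the points $\omega_Q$ with $\operatorname{level}(Q)<i$. Moreover,

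$$\mathrm{TV}(U_J)\le2J,\qquad|U_J-U_i|\le|Q|/\eta\quad\text{on a level-}i\text{ cell }Q.\tag{5}$$

Given $t\in\mathcal V_K$, a *zero* means a zero of $U_J-t$.

**Lemma 3 (Steep polynomials).** If $t'\ge i$ on an interval $I$, where $0\le i\le J$, then the zeros in $I$ lie in at most $C$ cells of level $i$.

*Proof.* Take two zeros in different level-$i$ cells. Let their smallest common cell be $P$, at level $l<i$. The function $U_i-t$ is nonincreasing on $I$ and drops by at least $|P|$ between the two zeros.

By (5), its absolute value at each zero is at most $(1-\eta)^{i-l}|P|/\eta$. Hence $i-l\le C$. All zeros therefore lie in one cell at most $C$ levels above level $i$. ∎

Put $\ell_0=\lceil1/\eta\rceil$. Call a level-$j$ cell $Q$ *regular* if, for every $t\in\mathcal V_K$ and every interval $I\subset Q$ on which $t'\le j-\ell_0$, there are at most $(J-j+1)J^{7\eta}$ zeros in $I$.

**Lemma 4 (Shallow polynomials).** Conditionally on all cuts at levels below $j$, a given level-$j$ cell is regular with probability at least $1-J^{-2}$.

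*Proof.* We may take $I=[x_1,x_2)$, at the cost of one additional zero. First fix an admissible pair $(t,I)$.

Call a cell $R=[a,b)$ of level $j+\ell$ *crossed* if $R\subset I$ and $f(a)\le0<f(b^-)$, where $f=U_{j+\ell}-t$. Let $Z_\ell$ count these cells.

On any such cell $R\subset I$, crossed or not, we have $f'\ge\ell+\ell_0$. After the cut at $\omega$, the new function has the following ranges on the two children:

$$[f(a),\,f(\omega)+\omega-a),\qquad[f(\omega)+\omega-b,\,f(b^-)).$$

Both lie in the range of $f$ on $R$, because $f$ increases by at least $\ell_0\eta|R|\ge|R|$ on each child. Thus an uncrossed cell contained in $I$ has no crossed child.

Both children can be crossed only if $a<f(\omega)+\omega\le b$. This confines $\omega$ to an interval of length at most $|R|/(\ell+1)$. Its conditional probability is at most

$$\frac1{(1-2\eta)(\ell+1)}+J^{-2}\le\frac{\beta}{\ell+1},\qquad\beta=1+5\eta.$$

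Let $X_\ell$ count the cells with two crossed children. At each level, at most two cells in $I$ have a parent not contained in $I$. Hence

$$Z_0\le1,\qquad Z_{\ell+1}\le Z_\ell+X_\ell+2.$$

Independence of the cuts implies, for every $\lambda>0$,

$$\mathbb E\exp\Big(\lambda\sum_{k<\ell}X_k-(e^\lambda-1)\sum_{k<\ell}\frac{\beta Z_k}{k+1}\Big)\le1.\tag{6}$$

Put $\gamma=1+6\eta$ and $A=C_0\log J$. Let $\tau$ be the first $\ell$ with $Z_\ell>A(\ell+1)^\gamma$. On the event $\tau=\ell$,

$$\sum_{k<\ell}X_k\ge A(\ell+1)^\gamma-2\ell-1,\qquad\sum_{k<\ell}\frac{\beta Z_k}{k+1}\le\frac\beta\gamma A(\ell+1)^\gamma.$$

Choose $\lambda$ with $\lambda>(e^\lambda-1)\beta/\gamma$. For large $J$, (6) gives

$$\mathbb P(\tau=\ell)\le e^{-cA(\ell+1)},\tag{7}$$

where $c$ does not depend on $C_0$.

We now make this uniform in $(t,I)$. There are at most $(4J^2)^{\ell+1}$ possible paths of length at most $\ell$ below $Q$, where a path records its cuts and its choices of child. A path determines its final cell and the corresponding affine function $U_{j+k}$ on that cell.

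Whether that cell is crossed depends on four affine inequalities in $(t,x_1,x_2)\in\mathbb R^{2K+3}$. By (F5), there are at most $J^{C(\ell+1)}$ patterns of crossed cells among all these paths. Pairs with the same pattern define the same event $\{\tau=\ell\}$.

Apply (7) to one admissible representative of each pattern, and sum over $\ell$. For large $C_0$, the total failure probability is at most $J^{-2}$. Outside this event, the number of zeros is at most

$$Z_{J-j}+3\le A(J-j+1)^\gamma+3\le(J-j+1)J^{7\eta}.$$

The extra three account for an endpoint and the two leaves partly contained in $I$. ∎

Let $G$ be the set of points all of whose cells are regular. Lemma 4 gives $\mathbb E|G^c|\le(J+1)J^{-2}$. Fix a realization with $|G|\ge1/2$.

**Lemma 5 (Mass near a polynomial).** For every $t\in\mathcal V_K$ and $\epsilon\ge(1-\eta)^J$,

$$|\{x\in G:|U_J(x)-t(x)|\le\epsilon\}|\le CJ^{8\eta}\epsilon.$$

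*Proof.* Define

$$W(t)=\sum_{\substack{x\in G:\ U_J(x)=t(x)\\t'(x)\le J-1}}\frac1{J-t'(x)}.$$

We first show that $W(t)\le CJ^{8\eta}$. Every summand is at most one. An interval inside a leaf on which $t'\le J-1$ contains at most one zero.

We use the following estimate, for $0\le j\le J$.

$(*)$ *If $t'\le\min(j+1,J-1)$ on an interval, and its zeros lie in at most $C$ cells of level $j$, then it contributes at most $C'J^{7\eta}$ to $W(t)$.*

To see this, put $j'=j+1+\ell_0$. If $j'>J$, only boundedly many leaves are involved. Otherwise, pass to the boundedly many descendants at level $j'$. Those meeting $G$ are regular. Each contributes at most $(J-j'+1)J^{7\eta}$ zeros, with weights at most $1/(J-j-1)$. This proves $(*)$.

Constant $t$ are covered by $(*)$ with $j=0$. For nonconstant $t$, cut $[0,1)$ at the boundedly many points where $t''=0$, $t'=0$ or $t'=J-1$. These points contribute at most $C$. Intervals with $t'\le0$ are again covered by $(*)$ with $j=0$.

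Consider one of the remaining intervals $I$ on which $0\le t'\le J-1$. The derivative is monotone there, and (F6) gives $|t''|\le CJ/|I|$.

Unless $I$ lies in a leaf, split it at the cut of the smallest cell containing it. Let $I'$ be either piece, and let $Q$ be the smallest cell containing $I'$. If $Q$ is a leaf, then $I'$ contributes at most one. Otherwise, $I'$ shares an endpoint with $Q$ and extends beyond the adjacent child. Hence $|Q|\le|I|/\eta$.

Let $i$ be the level of $Q$. Monotonicity of $t'$ divides $I'$ into the intervals

$$I'\cap\{t'<i\},\qquad I'_j=I'\cap\{j\le t'<j+1\}\quad(i\le j\le J-1).$$

The first satisfies $(*)$ with $j=i$. Each $I'_j$ satisfies $(*)$ by Lemma 3.

Only $C\log J$ of these intervals contain zeros. Indeed, put $i_1=i+\lceil C\log J\rceil$. If $i_1\ge J$, the assertion is immediate. Otherwise, on the intersection of $I'$ with any level-$i_1$ cell, $t'$ varies by at most

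$$CJ(1-\eta)^{i_1-i}|Q|/|I|\le1.$$

Such a cell meets at most two of the $I'_j$. By Lemma 3, the zeros in $I'\cap\{t'\ge i_1\}$ occupy boundedly many level-$i_1$ cells. Thus only boundedly many $j\ge i_1$ contribute.

It follows that $W(t)\le CJ^{7\eta}\log J\le CJ^{8\eta}$. Changing variables on each leaf now gives

$$|\{x\in G:|U_J-t|\le\epsilon,\ t'\le J-1\}|=\int_{-\epsilon}^\epsilon W(t+y)\,dy\le CJ^{8\eta}\epsilon.$$

Finally, $\{t'>J-1\}$ consists of boundedly many intervals. On each, $U_{J-2}-t$ decreases at rate at least one. By (5), $|U_J-U_{J-2}|\le C\epsilon$. Each interval therefore contributes measure at most $C\epsilon$. ∎

For large $M$, choose $J=\lceil C\log M\rceil$ so that $(1-\eta)^J\le M^{-2}$. Put $\epsilon=c/(MJ^{8\eta})$, with $c$ small. Lemma 5 shows that any $M$ polynomials come within $\epsilon$ of $U_J$ on a subset of $G$ of measure at most $1/4$.

Hence $\sigma_{K,M}(U_J)_1\ge\epsilon/4$. Dividing by $2J$ gives

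$$\mathcal E_1(K,M)\ge\frac{c}{M(\log M)^{1+8\eta}}.$$

Take $8\eta\le\varepsilon$. Bounded values of $M$ follow by monotonicity. ∎

### A.6 Proof of Theorem 5

**Upper bound.** Subtract a median from $u$ and put $m=\lceil M/2\rceil$. Choose $0=s_0\le\dots\le s_m=\infty$ to divide the integral $\int_0^\infty|\{u>s\}|^{1/d^*}ds$ into equal parts.

On $\{s_i<u\le s_{i+1}\}$, approximate $u$ by $s_i$. The error there is $\int_{s_i}^{s_{i+1}}\mathbf 1_{\{u>s\}}\,ds$. By Minkowski's inequality and (F2), its $L^{d^*}$ norm is at most $C/m$.

Treat the negative part in the same way. We use at most $2m-1\le M$ constants, and the errors have disjoint supports. The total error is at most $Cm^{1/d^*-1}=Cm^{-1/d}$.

**Lower bound.** We choose disjoint cubes $Q_1,\dots,Q_{2M}$ of rapidly decreasing sides $r_j$. Put

$$A_j=r_j^{1-d},\qquad u=\sum_jA_j\mathbf 1_{Q_j}.$$

Then $\mathrm{TV}(u)\le4dM$.

Say that $t\in\mathcal V_K$ *serves* $Q_j$ if $|t-A_j|\le A_j/2$ on a subset of $Q_j$ of measure at least $|Q_j|/(2M)$.

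The polynomials serving a fixed $Q_j$ are uniformly bounded. Otherwise, a normalized subsequence would converge uniformly to a nonzero polynomial $t_*$ with

$$|\{|t_*|\le\delta\}|\ge|Q_j|/(2M)\qquad\text{for every }\delta>0.$$

This is impossible, since a nonzero trigonometric polynomial vanishes only on a null set.

As $d\ge2$, we can choose $r_{j+1}$ so small that $A_{j+1}/2$ exceeds the bounds for all earlier cubes. Each polynomial then serves at most one cube.

Given $M$ polynomials, at least $M$ cubes are unserved. On at least half of each unserved $Q_j$, the error exceeds $A_j/2$. Since $r_j^dA_j^{d^*}=1$, we obtain $\sigma_{K,M}(u)_{d^*}\ge cM^{1/d^*}$. Dividing by $4dM$ proves the result. ∎

## B. Limitations

The results concern the output of one spectral layer. The lower bounds do not cover soft windows, a pointwise branch or a nonlinear decoder. Their targets may depend on $K$ and $M$, as is usual for worst-case errors.

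The upper bounds use windows that may have many components, and they do not count the cost of representing or learning those windows. They apply separately to real channels with their own windows. We do not treat vector or complex targets sharing one partition.

For $1<q<d^*$, optimality is proved with one of $K,M$ fixed, and the joint order remains open. For $d=q=1$, with both parameters growing, the power of the logarithm is determined only to lie between $1$ and $4$.
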